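# Bounds on the computation time and dissipation of Boltzmann machines of bounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boltzmann machines can realize every switching network, but Moser and Kameda noticed that their construction needs quadratic time for a chain of inverters. We show that this slowdown is one case of a general law. Consider any network of stochastic units of degree at most Δ, in which units change one at a time, at rate at most 1, from an initial state independent of the input. Delivering one input bit over distance D in time T, with probability 2/3, produces entropy Ω(D²/(ΔT+D)). The bound does not depend on the number of hidden units or on the connection strengths. It allows time-dependent rates and does not need detailed balance. For fixed Δ ≥ 2 it is tight up to a constant factor for all T ≥ 8(D+1).

It follows that a Boltzmann machine of bounded degree with fixed parameters needs time Ω(D²) if the connections of its input are bounded relative to the temperature. We also prove a version for many bits. On a two-dimensional grid, with size and time polynomial in k, shifting k bits cyclically produces entropy Ω(k²/((T+√k) log k)), although a shift is logically reversible.

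## 1. Introduction

A Boltzmann machine [AHS85] is specified by its equilibrium distribution, but it delivers an answer only after running for some time. Moser and Kameda [MoK90] proved that machines for single gates can be composed into a machine for any switching network. They added that the composition does not preserve speed. A switching network passes a signal through n inverters in time proportional to n, whereas their machine takes time at least proportional to n².

This might be a defect of one construction. A designer could add hidden units, spread the signal over many paths, encode it in correlations, or change the temperature and the connection strengths during the run. We show that, at bounded degree, all these measures are subject to the same trade-off. Up to a constant factor, and for times at least as large as the distance,

$$\text{dissipation}\times\text{time}\;\ge\;\text{distance}^2 .$$

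A machine with fixed parameters that starts in equilibrium can dissipate only the work done in switching its input. This explains the quadratic time.

Landauer [Lan96] argued that communication has no minimal cost if time is unlimited. Bennett [Ben82] described computers whose dissipation per step is proportional to their speed, and [BrM23] calculates the cost of sending a bit by several particular mechanisms. The distance-dependent bounds of [Gro15] take the cost of moving information as an assumption of the model.

General lower bounds are given by the thermodynamic speed limits [SFS18, VuS23], which [Tka25] applies to analog neural networks. For discrete systems they divide the squared distance between the initial and final *distributions* by the number of transitions in the whole system. They therefore weaken as hidden units are added. They also do not detect the distance travelled by a signal when the units along its way return to their initial distribution.

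For time-independent dynamics with detailed balance, a quadratic relation between relaxation time and correlation length is known [GoH16, MSW24]. This is the closest predecessor of our Theorem 3. Its proof is spectral and does not apply to driven networks. To our knowledge, Theorems 1 and 2 are the first bounds on dissipation in terms of the distance travelled by information that hold for arbitrary networks of bounded degree.

The proof follows an observer who sees the distant part of the network through a boundary that is blurred at random. It borrows three tools: the division of information flow among subsystems [HoE14], the Cauchy–Schwarz estimate behind the speed limits [SFS18], and Russo's formula [Rus81], used as in the area theorem of coding theory [AKB04].

The remainder of this section contains the definitions. Section 2 proves the bounds on dissipation. Section 3 derives bounds on computation time, gives matching constructions, and treats grids.

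### 1.1 Local networks

A *local network* has a finite set V of free units, each with finitely many possible activity values. The units are the vertices of an undirected graph of maximum degree at most Δ, where Δ ≥ 1. Some units are designated as *sources*. The *input* X is a random variable with finitely many values, and it stays constant during the run.

Given X = x, the state S(t) is a continuous-time Markov chain in which one unit changes at a time. If s and s′ differ exactly at unit i, we write ρ_i(x,t;s,s′) for the rate from s to s′. We require:

- **(A1)** $\sum_{s'}\rho_i(x,t;s,s')\le 1$.
- **(A2)** ρ_i depends on s and s′ only through the old and new values of i and the values of its neighbors. It depends on x only if i is a source.
- **(A3)** S(0) is independent of X.

The rates may be any piecewise continuous functions of t. We assume that $p_t(x,s)=P(X=x,S(t)=s)$ is positive for t > 0. This holds if all single-unit changes have positive rates, or if S(0) has full support.

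For A ⊆ V, the vector of activity values on A is denoted by S_A. The *depth* ψ_i of unit i is its graph distance from the set of sources.

### 1.2 Dissipation

Fix a time and a unit i. For states s, s′ differing exactly at i, put

$$a=p_t(x,s)\,\rho_i(x,t;s,s'),\qquad a'=p_t(x,s')\,\rho_i(x,t;s',s).$$

The entropy production rate of unit i [Sch76] and the *dissipation* up to time T are

$$\sigma_i=\frac12\sum_{x,s,s'}(a-a')\ln\frac{a}{a'},\qquad W=\int_0^T\sigma\,dt,\quad\text{where }\sigma=\sum_i\sigma_i .$$

Terms with a = a′ = 0 count as zero. The quantity W is the average over x of the dissipation of the run with input x. For a thermal system it is the entropy delivered to the heat bath plus the increase of the entropy H(S | X). We assume W < ∞, since otherwise our lower bounds are trivial. All entropies are in nats, and h is the binary entropy function.

### 1.3 Boltzmann machines

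A Boltzmann machine has binary units and energy

$$E(s)=-\sum_{i<j}w_{ij}s_is_j+\sum_i\Theta_is_i .$$

Its input units are clamped. Each free unit is redrawn, at the times of its own Poisson clock of rate 1, from its conditional Boltzmann distribution at temperature c. Thus one unit of time corresponds to one Monte Carlo sweep.

This is a local network whose sources are the neighbors of those input units that vary with X. It remains one if the strengths, thresholds and temperature follow a schedule that does not depend on X. If they are constant in time, we call the machine *fixed*.

The *strength* of an input unit u is $B=\sum_j|w_{uj}|/c$, where j runs over the free units. A machine *realizes a boolean function in time T with probability p₀* if, for every input and every initial state, its output unit is correct at time T with probability at least p₀.

## 2. General bounds on dissipation

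### 2.1 The effect of one unit

The master equation can be written as $\dot p_t=\sum_iJ_i$, where

$$J_i(x,s)=\sum_{s'}(a'-a)$$

is the contribution of unit i. A unit that dissipates little can change expectations only slowly.

**Lemma 1:** For every real function g(x,s),

$$\Big|\sum_{x,s}J_i\,g\Big|\le\sqrt{2\sigma_i\,\mathbb E g^2}+\tfrac12\sigma_i\max|g| .$$

**Proof:** Put $\delta=\sqrt{a'}-\sqrt a$, so that $a'-a=2\delta\sqrt a+\delta^2$. The elementary inequality $(a-a')\ln(a/a')\ge4\delta^2$ gives $\sum\delta^2\le\sigma_i/2$. By (A1), $\sum a\,g(x,s)^2\le\mathbb Eg^2$. Hence

$$\Big|\sum_{x,s,s'}(a'-a)\,g(x,s)\Big|\le2\sqrt{\sigma_i/2}\,\sqrt{\mathbb Eg^2}+\tfrac12\sigma_i\max|g|.\qquad\heartsuit$$

### 2.2 Information measures

We will use two ways of measuring what a set of units knows about X. We first list the properties they share. We write A+j for A ∪ {j} and A−j for A ∖ {j}.

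An *information measure* with nonnegative parameters (H, κ, Λ, η) consists of functions of time Q_A and F_i(A), for A ⊆ V and i ∈ V. Each Q_A is continuous on [0,T] and piecewise continuously differentiable on (0,T]. The following must hold:

- **(I1)** $0\le Q_A\le Q_{A'}\le H$ for $A\subseteq A'$, and $Q_A(0)=0$.
- **(I2)** $\dot Q_A=\sum_iF_i(A)$, and $F_i(A)=0$ for $i\notin A$.
- **(I3)** $F_i(A)\le\eta$ if i is not a source and A contains i and all its neighbors.
- **(I4)** For all i, j and A,
$$|F_i(A+j)-F_i(A)|\le\sqrt{2\kappa\sigma_i\,(Q_{A+j}-Q_A)}+\tfrac12\Lambda\sigma_i .$$

**Lemma 2:** Let X be uniform on {−1,1}, and let $\varphi_A=\mathbb E[X\mid S_A]$. Then $Q_A=\mathbb E\varphi_A^2$ defines an information measure with parameters (1, 16, 4, 0).

**Proof:** Property (I1) follows from Jensen's inequality and (A3). As a function of the joint distribution p,

$$Q_A=\sum_{s_A}\frac{\big(\sum_x x\,p(x,s_A)\big)^2}{\sum_xp(x,s_A)} .$$

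This function is convex, and its gradient is $u_A(x,s)=2x\varphi_A-\varphi_A^2$. Define $F_i(A)=\sum_{x,s}J_iu_A$. Then $\dot Q_A=\sum_iF_i(A)$. If i ∉ A, then u_A does not depend on s_i, while J_i sums to zero over s_i. This proves (I2).

By (A1), p+J_i is again a probability distribution. It results from one random step in which unit i changes with the probabilities ρ_i. Under the hypothesis of (I3), the new value of S_A is a randomized function of the old value, with no further dependence on X. Such a step cannot increase Q_A. Convexity gives

$$F_i(A)\le Q_A(p+J_i)-Q_A(p)\le0 .$$

For (I4), apply Lemma 1 to

$$g=u_{A+j}-u_A=(x-\varphi_A)^2-(x-\varphi_{A+j})^2 .$$

We have $|g|\le4$ and $|g|\le4|\varphi_{A+j}-\varphi_A|$. The second bound gives $\mathbb Eg^2\le16(Q_{A+j}-Q_A)$. ♡

### 2.3 Moving the boundary

It is natural to let A be the set of units beyond a given depth, and to bound the flow across its boundary by (I4). This leads to the sum of $Q_A-Q_{A-i}$ over the boundary units. That sum can grow with their number, for instance when X is their parity.

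We avoid this difficulty by removing the units from A at random positions of the boundary. The marginal contributions of all units then integrate to at most H.

**Lemma 3:** Let Y be a set of units of depth at least D. Every information measure satisfies

$$D\,Q_Y(T)\le6\sqrt{\kappa\Delta HTW}+\tfrac32\Lambda W+\eta|V|DT .$$

**Proof:** Let f be the continuous function which is 0 on (−∞,0], is 1 on [2,∞), satisfies f(1) = 1/(Δ+1), and is linear on [0,1] and on [1,2]. Apart from the corner points,

$$f'(z)\ge\frac1{\Delta+1}\quad(0<z<2),\qquad f(z)\le f'(z)\quad(z<1).\tag{1}$$

For r ∈ [0,D], let A_r be the random set which omits each unit i independently with probability $f_i=f(r-\psi_i)$. Write $f_i'=f'(r-\psi_i)$. In this proof, $\mathbb E$ is the expectation over A_r only. Define

$$\Phi(t)=\int_0^D\mathbb E\,Q_{A_r}(t)\,dr .$$

Every A_r contains Y. Therefore Φ(0) = 0 and Φ(T) ≥ D·Q_Y(T). We will bound $\dot\Phi$ at a fixed time.

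Put

$$m_i(r)=\mathbb E\,[Q_{A_r+i}-Q_{A_r-i}]\ge0,\qquad\alpha_i=\int_0^Df_i'\,m_i\,dr .$$

The expectation $\mathbb EQ_{A_r}$ is multilinear in the probabilities f_i, with partial derivatives −m_i. Hence

$$\sum_i\alpha_i=\mathbb EQ_{A_0}-\mathbb EQ_{A_D}\le H .\tag{2}$$

By (I2), $\dot\Phi=\sum_i\int_0^D\mathbb EF_i(A_r)\,dr$. Fix i and divide the range of r according to z = r − ψ_i.

*Case z ≥ 2.* Unit i is omitted, so $F_i(A_r)=0$.

*Case 0 < z < 2.* We have $F_i(A_r-i)=0$. Property (I4) with j = i and Jensen's inequality give

$$\mathbb EF_i(A_r)\le\sqrt{2\kappa\sigma_im_i}+\tfrac12\Lambda\sigma_i .$$

This range has length at most 2. By (1), the integral of m_i over it is at most (Δ+1)α_i. By Cauchy–Schwarz, the range contributes at most

$$\sqrt{2\kappa\sigma_i}\,\sqrt{2(\Delta+1)\alpha_i}+\Lambda\sigma_i .\tag{3}$$

*Case −1 < z < 0.* Unit i belongs to A_r. It is not a source, because ψ_i > r ≥ 0. Every neighbor j has r − ψ_j < 1, so that f_j ≤ 1/(Δ+1) and f_j ≤ f_j′.

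Order the neighbors of i, and add the omitted ones to A_r in this order. Let N_j be the set of neighbors preceding j, and put

$$G_j=Q_{(A_r\cup N_j)+j}-Q_{(A_r\cup N_j)-j}.$$

We use (I4) at each addition and (I3) at the end. This gives

$$F_i(A_r)\le\eta+\sum_{j\sim i}\mathbf 1[j\notin A_r]\Big(\sqrt{2\kappa\sigma_iG_j}+\tfrac12\Lambda\sigma_i\Big).$$

The variable G_j is independent of the event j ∉ A_r. Its mean is the conditional mean of $Q_{A_r+j}-Q_{A_r-j}$ given N_j ⊆ A_r. This condition has probability at least $(1-\frac1{\Delta+1})^\Delta\ge1/e$, so $\mathbb EG_j\le e\,m_j$. Since $\sum_{j\sim i}f_j\le1$, Cauchy–Schwarz yields

$$\mathbb EF_i(A_r)\le\eta+\sqrt{2\kappa\sigma_i}\,\Big(e\sum_{j\sim i}f_j'm_j\Big)^{1/2}+\tfrac12\Lambda\sigma_i .$$

This range has length at most 1. Apart from the term η, it contributes at most

$$\sqrt{2\kappa\sigma_i}\,\Big(e\sum_{j\sim i}\alpha_j\Big)^{1/2}+\tfrac12\Lambda\sigma_i .\tag{4}$$

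*Case z ≤ −1.* Unit i is not a source, and A_r contains i and all its neighbors. By (I3), $F_i(A_r)\le\eta$.

Now sum (3) and (4) over i. Each α_j occurs in at most Δ of the terms (4). Cauchy–Schwarz and (2) give

$$\begin{aligned}\dot\Phi&\le\sqrt{2\kappa\sigma H}\,\big(\sqrt{2(\Delta+1)}+\sqrt{e\Delta}\big)+\tfrac32\Lambda\sigma+\eta|V|D\\&\le6\sqrt{\kappa\Delta H\sigma}+\tfrac32\Lambda\sigma+\eta|V|D .\end{aligned}$$

Integrating over time and using $\int_0^T\sqrt\sigma\,dt\le\sqrt{TW}$ completes the proof. ♡

### 2.4 Bound for one bit

**Theorem 1 (lower bound):** Let the input of a local network be a uniform bit. Suppose that, at time T, it can be guessed with probability p₀ > 1/2 from the units of depth at least D. Put b = (2p₀−1)². Then

$$bD\le24\sqrt{\Delta TW}+6W ,\tag{5}$$

and consequently

$$W\ge\min\Big\{\frac{b^2D^2}{2304\,\Delta T},\ \frac{bD}{12}\Big\}.$$

**Proof:** Let Y be the set of these units, and let $\tilde X\in\{-1,1\}$ be the guess. Then

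$$2p_0-1\le\mathbb E[X\tilde X]=\mathbb E[\varphi_Y\tilde X]\le\sqrt{Q_Y(T)} .$$

Lemmas 2 and 3 give (5). One of its two right-hand terms is at least bD/2. ♡

**Remark:** The guess may be any function of any number of distant units. The initial distribution may contain arbitrary correlations between near and distant units. The number of hidden units does not appear in the bound.

### 2.5 Bound for many bits

**Theorem 2:** Consider a local network with m binary units and an input of entropy H. Let Y be a set of units of depth at least D, and let I be the mutual information between X and S_Y(T). Put M = 2m(1+(Δ+1)T). Then

$$D\,(I-1)\le14\sqrt{\Delta HTW\ln M}+3W\ln M .$$

**Proof:** Put ε = M⁻² and Λ = ln(1/ε). Let Z_i, for i ∈ V, be independent bits of mean ε, independent of the network and its input. We let the observer see O_i = S_i ⊕ Z_i. The dynamics is unchanged. We claim that $Q_A=I(X;O_A)$ defines an information measure with parameters

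$$\big(H,\ \Lambda+2,\ \Lambda,\ (\Delta+1)h(\varepsilon)\big).$$

Property (I1) is clear. With $u_A=\ln P(x\mid o_A)$, define

$$F_i(A)=\mathbb E_Z\sum_{x,s}J_iu_A .$$

This is the derivative of Q_A in the direction J_i, and (I2) follows as in Lemma 2.

For (I3), note that Q_A is convex in p when the distribution of X is held fixed. Let N consist of i and its neighbors. After the random step from p to p+J_i, the new O_A is a randomized function of the old O_A and Z_N. So the step increases Q_A by at most the entropy of Z_N, which is at most (Δ+1)h(ε).

For (I4), let j ∉ A and put

$$g=u_{A+j}-u_A=\ln\frac{P(o_j\mid x,o_A)}{P(o_j\mid o_A)} .$$

Both probabilities lie in [ε,1], so |g| ≤ Λ. Moreover, $\mathbb Eg=Q_{A+j}-Q_A$ and $\mathbb Ee^{-g}=1$. The expression $g-1+e^{-g}$ is at least g²/2 for g ≤ 0, and at least g²/(2+g) for g ≥ 0. Hence

$$\mathbb Eg^2\le(\Lambda+2)(Q_{A+j}-Q_A).$$

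Applying Lemma 1 for each value of Z and averaging proves (I4).

Finally, $Q_Y(T)\ge I-m\,h(\varepsilon)$. Lemma 3 therefore gives

$$D\big(I-\tfrac12Mh(\varepsilon)\big)\le6\sqrt{(\Lambda+2)\Delta HTW}+\tfrac32\Lambda W .$$

The theorem follows from $h(\varepsilon)\le2\sqrt\varepsilon=2/M$, Λ = 2 ln M, and Λ+2 ≤ 5 ln M. ♡

## 3. Fixed and structured machines

### 3.1 Bounds on the computation time

**Theorem 3:** Consider a fixed Boltzmann machine of degree at most Δ, with one input unit of strength B and an output unit of depth at least D. Suppose it realizes the identity or the negation in time T with probability p₀ > 1/2. Put b = (2p₀−1)². If B ≤ bD/6, then

$$T\ge\frac{b^2D^2}{1152\,\Delta B}.$$

The number of hidden units, the thresholds, and all other connection strengths are arbitrary.

**Proof:** Let π₀ and π₁ be the equilibrium distributions of the free units for the two input values. Start the machine in π₀ and choose the input uniformly. Let q_t be the distribution of the state in the run with input x. Detailed balance gives

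$$\frac a{a'}=\frac{q_t(s)/\pi_x(s)}{q_t(s')/\pi_x(s')} .$$

So the entropy production rate of this run is $-\frac d{dt}\mathrm{KL}(q_t\|\pi_x)$, where KL is the relative entropy. The run dissipates at most KL(π₀‖π_x).

This is zero for x = 0. The function ln(π₀/π₁) has a range of length at most B, and its minimum is not positive. Thus KL(π₀‖π₁) ≤ B, and

$$W\le B/2 .\tag{6}$$

Now (5) and 3B ≤ bD/2 give $bD/2\le24\sqrt{\Delta TB/2}$, which is the assertion. ♡

**Corollary 1:** Fix Δ, B and p₀ > 1/2. Compose n inverters in series, as in [MoK90], from arbitrary building blocks. Suppose the resulting fixed machine has degree at most Δ and input strength at most B. Then it needs time Ω(n²) to realize its function with probability p₀.

**Proof:** Every path from a source to the output passes through the output unit of each block. Hence D ≥ n−1. ♡

**Corollary 2:** Fix Δ ≥ 2, B and p₀ > 1/2. Let f be a boolean function that depends on all of its k variables. Consider a fixed Boltzmann machine in which each free unit has at most Δ neighbors, inputs included, and each input has strength at most B. If it realizes f in time T with probability p₀, then T = Ω(log² k). If all its units lie on the grid ℤ^d, for fixed d, with connections only between adjacent points, then T = Ω(k^{2/d}).

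**Proof:** At most Δ^{D+2} inputs have a free neighbor within distance D of the output. On the grid there are at most (2D+3)^d such inputs. So for some input, the output has depth Ω(log k), respectively Ω(k^{1/d}). Fix the other inputs so that f depends on this one, and apply Theorem 3. ♡

By comparison, a switching network of fan-in two computes the conjunction of k variables in depth ⌈log₂ k⌉.

Layered machines need no restriction on the degree if a whole layer is redrawn at once.

**Corollary 3:** Consider a fixed machine with L layers of arbitrary widths and connections only between consecutive layers. The input is in the first layer and the output in the last. Each free layer is redrawn as a whole at rate 1. Then Theorem 3 holds with Δ = 2 and D = L−2.

**Proof:** Regard each free layer as one unit with many activity values. These units form a path. Neither Theorem 1 nor the proof of (6) requires binary units. ♡

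### 3.2 Upper bounds on a chain

The bounds are attained by a chain of n free units whose first unit is the source. Here D = n−1. We write the activity values as $y_l=2s_l-1\in\{-1,1\}$, with input y₀ and output y_n.

**Lemma 4:** Let ln n + 2 ≤ K ≤ n. There is a fixed Boltzmann machine on the chain, with input strength at most 8K, whose error probability for the identity at time T is at most

$$\frac{2n^2}{K}\Big(\frac1T+e^{-2K}\Big)$$

from every initial state. At T = 8n²/K this is less than 1/3.

**Proof:** Put K_l = K(2 − l/n) for 1 ≤ l ≤ n, and K_{n+1} = 0. Choose the energy

$$E=-c\sum_{l=1}^nK_l\,y_{l-1}y_l .$$

The input strength is 4K₁ ≤ 8K. As in [Gla63], the mean of a redrawn unit is linear in its neighbors:

$$\tanh(K_ly_{l-1}+K_{l+1}y_{l+1})=\lambda_ly_{l-1}+\nu_ly_{l+1},\qquad\lambda_l\pm\nu_l=\tanh(K_l\pm K_{l+1}).$$

The coefficients are nonnegative, ν_n = 0, and

$$\lambda_l-\nu_l\ge\tanh(K/n)\ge\frac K{2n},\qquad0\le1-\lambda_l-\nu_l\le2e^{-2K}.$$

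The means $\mu_l=y_0\,\mathbb Ey_l$ satisfy μ₀ = 1 and

$$\dot\mu_l=-\mu_l+\lambda_l\mu_{l-1}+\nu_l\mu_{l+1}.$$

These are the backward equations of a random walk. At position l it steps left at rate λ_l, steps right at rate ν_l, and is killed at rate 1−λ_l−ν_l. It stops on reaching 0.

Start the walk at n, and let τ be the time at which it stops or is killed. Its drift to the left is at least K/(2n), so $\mathbb E\tau\le2n^2/K$. It is killed with probability at most $2e^{-2K}\,\mathbb E\tau$. A stopped walk contributes 1 to μ_n(T), a killed walk contributes 0, and a running walk contributes at least −1. The error probability is therefore

$$\tfrac12\big(1-\mu_n(T)\big)\le P(\tau>T)+\tfrac12P(\text{killed})\le\mathbb E\tau\,\Big(\frac1T+e^{-2K}\Big).$$

At T = 8n²/K this is at most 1/4 + e⁻⁴. ♡

Thus the order D²/B in Theorem 3 is optimal at fixed degree, for input strengths between a constant multiple of log D and a constant multiple of D. For slower operation we use time-dependent rates.

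**Lemma 5:** Let T ≥ 6n^{3/2}. There is a local network on the chain which delivers its input at time T with probability at least 2/3 and dissipates at most 4n²/T.

**Proof:** Start from the uniform distribution, and divide the time into n stages of length τ = T/n. In stage l only unit l has nonzero rates, and only while the time u since the beginning of the stage is at most τ−4. Put

$$\theta(u)=\tfrac12(1-u/\tau)^2 .$$

In this range $|\dot\theta|\le\theta/2$. If $y_l\ne y_{l-1}$, unit l flips at rate 1. Otherwise it flips at rate $(\theta-|\dot\theta|)/(1-\theta)$, which lies in (0,1].

At the beginning of the stage, y_l is uniform and independent of the input and of all other units. By the master equation, its conditional probability of disagreeing with y_{l−1} is then θ(u). Consequently,

$$\sigma=|\dot\theta|\ln\frac{\theta}{\theta-|\dot\theta|}\le\frac{2\dot\theta^2}{\theta}=\frac4{\tau^2}.$$

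This gives W ≤ 4n/τ = 4n²/T. Each stage ends with an error probability of 8/τ². The total error probability is at most 8n/τ² ≤ 2/9. ♡

**Theorem 4 (tightness):** Let Δ ≥ 2, D ≥ 15 and T ≥ 8(D+1). Let W* be the infimum of the dissipation over all local networks of degree at most Δ that deliver a uniform bit to depth D at time T with probability at least 2/3. Then

$$\frac{D^2}{2\cdot10^5\,\Delta T}\le W^*\le\frac{32(D+1)^2}{T}.$$

**Proof:** The lower bound is Theorem 1 with b = 1/9. For the upper bound let n = D+1. If T ≥ 6n^{3/2}, use Lemma 5. Otherwise K = 8n²/T satisfies

$$\ln n+2\le\tfrac43\sqrt n\le K\le n .$$

Start the machine of Lemma 4 in equilibrium for one input value. By (6) it dissipates at most 4K = 32n²/T. ♡

**Remark:** The logarithm in Theorem 2 cannot be omitted. Take q copies of the machine of Lemma 4 with K = ln(qn)+2 ≤ n, all in equilibrium for input 0. Let X be uniform on {1,…,q}, and switch the input of copy X only. At time T = 8n²/K, all outputs are correct with probability at least 2/3. By Fano's inequality, I and H both have order ln q. But only one copy dissipates, so W ≤ 8K and TW ≤ 64n².

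### 3.3 Cyclic shift on a grid

We finally bound the dissipation needed for a computation, whatever the placement of its inputs and outputs. Choosing a shift that forces much communication is a standard device of VLSI complexity [Tho79, Vui83].

A *shifter* for k bits is a local network of m binary units, placed at distinct points of ℤ^d, with connections only between adjacent points. Each input bit x_l influences the rates of one unit, its *port*. The k ports are distinct, and there are k distinct output units. For every shift a and every input, output l must equal $x_{(l+a)\bmod k}$ at time T with probability at least 2/3. The rates of all units and the initial distribution may depend on a.

**Theorem 5:** For every d there is a γ > 0 such that, for all large k, every shifter has a shift and an input for which it dissipates at least

$$\frac{\gamma\,k^{1+2/d}}{(T+k^{1/d})\ln M},\qquad M=2m\big(1+(2d+1)T\big).$$

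**Proof:** Put λ = k/(2·3^d). Let R be the least integer such that some grid cube of radius R, in the maximum norm, contains at least λ ports or at least λ outputs. Then (2R+1)^d ≥ λ. So R = Ω(k^{1/d}), and R ≥ 2 for large k.

The concentric cube of radius 2R is covered by 3^d cubes of radius R−1. It therefore contains fewer than k/2 ports and fewer than k/2 outputs. Hence there are a set P of ports and a set Y of outputs, at distance more than R, with |P||Y| ≥ λk/2.

Each pair of a port and an output is matched by exactly one shift. So some shift matches q ≥ λ/2 ports in P with outputs in Y. Let X consist of these q input bits, chosen uniformly, and set the other input bits to 0. Then H = q ln 2. Independence and Fano's inequality give

$$I\ge q\,\big(\ln2-h(1/3)\big)\ge q/20 .$$

Theorem 2, with D = R and Δ = 2d, gives

$$W\ln M=\Omega\big(q\min\{R^2/T,\ R\}\big).$$

Since W is an average over inputs, some input dissipates at least W. ♡

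## 4. Conclusion and open questions

We have determined the dissipation needed to move one bit over distance D in time T through a local network of fixed degree Δ ≥ 2. For T ≥ 8(D+1) it has order D²/T. A chain attains this order, and no number of additional hidden units improves it. For fixed Boltzmann machines of bounded degree, the quadratic slowdown observed in [MoK90] can be avoided at a given distance only by increasing the strength of the input. The same method bounds the dissipation of a logically reversible computation on a grid.

The following questions remain open:

- Can the degree Δ in Theorem 1 be replaced by a function of the largest total connection strength at a unit, divided by the temperature? This would cover dense machines with weak connections.
- Is the factor ln M needed in Theorem 5?
- Our bounds charge only for communication. Is there an explicit boolean function whose evaluation forces a much larger product of time and dissipation than the transport of its inputs does?
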